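# Non-linear versus Linear Propagation in Graph Neural Networks: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear graph neural networks often classify nodes only slightly better than linear ones. Wei, Yin, Jia, Benson and Li explained this by comparing the signal-to-noise ratios (SNRs) of ReLU-based and linear propagation on the contextual stochastic block model. Their main theorem has two cases, and its proof expands truncated Gaussian moments in five regimes. We replace the expansions by two elementary inequalities. These prove the case of limited attributed information in full, with fewer hypotheses. They also show that the case of sufficient attributed information is false as printed, and they give the exact order of the SNR ratio there. Finally, we prove that the gain claimed in that case does hold, under the original hypotheses, for the mis-classification errors, where it is exponentially large.

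## 1 Introduction

Graph neural networks (GNNs) predict the label of a node from its own attributes and from messages sent by its neighbors. A basic question is whether these messages need to be non-linear. Wei et al. [1] studied it on the contextual stochastic block model (CSBM) [2]. They derived a message made of two ReLUs from maximum-a-posteriori estimation. Their main theorem [1, Theorem 2] compares the SNR of this rule with that of the best linear rule.

Their proof computes two moments of the message in closed form and expands them in five parameter regimes. It then passes to the graph through a concentration lemma and a Gaussian approximation. We need none of these steps for the SNR comparison. The message is a clipped Gaussian variable. For weak attributes, its normalized mean and standard deviation lie between the same two numbers. For strong attributes, it is constant outside a rare event.

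One point needs care. The SNR is defined in [1] on the random graph, but it is computed there with the numbers of same-class and opposite-class neighbors held fixed. We treat both conventions and reach the following conclusions.

- With limited attributed information, the theorem of [1] holds as stated, under both conventions (Case I of Theorem 1).
- With sufficient attributed information, **the printed statement is false under both conventions**, so it cannot be proved as it stands. We determine the true order of the SNR ratio. With fixed counts, it consists of the two rates that the appendix of [1] derives before combining them (Case II of Theorem 1).
- In the same regime, the error of non-linear propagation on the random graph is exponentially smaller than that of the best linear model. This is the conclusion that the printed statement was meant to express (Theorem 2).

### 1.1 More Related Works

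The closest work is [1], and we know of no other proof of its comparison. The models and the orders of the message moments are due to its authors, but we assume none of their lemmas. Baranwal, Fountoulakis and Jagannath [3] study optimal message passing at bounded expected degree, and Baranwal [4] studies the value of depth in that setting. Conditioning a linear score on the neighbor counts appears in [3]. Dalle and Thiran [5] stress that such a score is a Gaussian mixture. The contribution of random neighbor labels to the variance of a linear aggregate is also known; see, for example, [6].

Our tools are classical. Differentiating the mean of a clipped variable in its location is familiar from Huber's robust estimation [7]. The variance lower bound in Lemma 1 is the Gaussian case of an inequality of Cacoullos [8], whose one-line proof we include. Theorem 2 uses exponential tilting in the manner of Chernoff [9] and Bahadur and Ranga Rao [10].

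## 2 Preliminaries

This section fixes the model and the quantities to be compared.

**Contextual Stochastic Block Model.** There are $n$ nodes with independent uniform labels $Y_u\in\{-1,1\}$. Given the labels, all edges and attributes are independent. Two nodes are adjacent with probability $p$ if their labels agree and $q$ otherwise. The attribute $X_u\in\mathbb R^m$ has law $\mathcal N(\mu,I/m)$ if $Y_u=1$ and $\mathcal N(\nu,I/m)$ if $Y_u=-1$. We take $p,q>0$, $p\ne q$ and $\mu\neq\nu$. All parameters may depend on $n$, limits are as $n\to\infty$, and $x\sim y$ means $x/y\to1$. Put

$$
s=\sqrt m\,\|\mu-\nu\|_2,\qquad L=|\log(p/q)|,\qquad \mathcal S=\frac{(p-q)^2}{p+q},
$$

$$
d=\frac{(n-1)(p+q)}2,\qquad \delta=\frac{(n-1)|p-q|}2,\qquad \gamma=\frac\delta d=\tanh\frac L2,\qquad D=\delta\gamma=d\gamma^2=\frac{(n-1)\mathcal S}2 .
$$

Thus $s$ measures attributed information and $D$ measures structural information.

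**Propagation Models.** Let $\psi(x)=m[(\mu-\nu)^Tx-(\|\mu\|_2^2-\|\nu\|_2^2)/2]$ and $\phi(x;t)=\mathrm{ReLU}(x+t)-\mathrm{ReLU}(x-t)-t$. A node $v$ with neighborhood $\mathcal N_v$ is classified by the sign of one of the scores

$$
\mathcal P_v=\psi(X_v)+\sum_{u\in\mathcal N_v}\phi\big(\psi(X_u);\log(p/q)\big),\qquad
\mathcal P_v^l(w)=\psi(X_v)+w\sum_{u\in\mathcal N_v}\psi(X_u).
$$

**SNR and Error.** The SNR of a score $\mathcal P$ is

$$
\frac{(\mathbb E[\mathcal P\mid Y_v=1]-\mathbb E[\mathcal P\mid Y_v=-1])^2}{\operatorname{var}(\mathcal P\mid Y_v=1)} .
$$

The two scores have SNRs $\rho_r,\rho_l(w)$ and mis-classification errors $\xi^r,\xi^l(w)$. As in [1], $w^*$ minimizes the error $\xi^l(w)$ over $\mathbb R$, and $\rho_l^*=\rho_l(w^*)$. We write $\Phi$ for the standard Gaussian distribution function.

**Random and Fixed Counts.** With *random counts*, these definitions are applied to the CSBM itself. With *fixed counts*, the numbers of same-class and opposite-class neighbors of $v$ are set to their means $(n-1)p/2$ and $(n-1)q/2$, as in [1, Appendices A.3, C and E]. Rounding these numbers changes $d$ and $\delta$ by factors $1+o(1)$ under our assumptions, which affects no asymptotic statement below. Set

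$$
\kappa=0\ \text{ for fixed counts},\qquad \kappa=1-\mathcal S/2\in[1/2,1]\ \text{ for random counts}.
$$

## 3 Non-linear Propagation as Clipping

Let $h(z)=\max\{-L,\min\{z,L\}\}$, so that $\phi(z;\log(p/q))=\operatorname{sgn}(p-q)\,h(z)$. The variables $Z_u=Y_u\psi(X_u)$ are independent copies of a variable $Z$ with law $\mathcal N(s^2/2,s^2)$. They are independent of the labels and edges. Let $J_u=Y_uY_v1_{u\in\mathcal N_v}$. Since $h$ is odd, for $p>q$ we have

$$
Y_v\mathcal P_v=Z_v+\sum_{u\ne v}J_uh(Z_u),\qquad Y_v\mathcal P^l_v(w)=Z_v+w\sum_{u\neq v}J_uZ_u. \tag{1}
$$

With random counts, the $J_u$ are i.i.d. and independent of $Y_v$. They equal $1$ with probability $p/2$, equal $-1$ with probability $q/2$, and vanish otherwise.

If $p<q$, replacing $(J_u,w)$ by $(-J_u,-w)$ gives the same representation with $p$ and $q$ exchanged. **We therefore assume $p>q$ from now on**, and both theorems cover heterophilic graphs as well.

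Write $a=\mathbb Eh(Z)$ and $\sigma^2=\operatorname{var}h(Z)$.

**Proposition 1 (Exact SNRs).** *Under either convention,*

$$
\rho_r=\frac{(s^2+2\delta a)^2}{s^2+d(\sigma^2+\kappa a^2)},\qquad
\rho_l(w)=\frac{s^2(1+\delta w)^2}{1+dw^2(1+\kappa s^2/4)}. \tag{2}
$$

All that we need about the non-linearity is in the next lemma. Let $\alpha=2a/s^2$ and $\beta=\sigma/s$ be the factors by which clipping shrinks the mean and the standard deviation. Let $\eta=\mathbb P(Z\le0)=\Phi(-s/2)$.

**Lemma 1 (Clipping).** *For all $s,L>0$,*

$$
\mathbb P(|Z|<L)\ \le\ \alpha,\ \beta\ \le\ \min\{1,L/s\}, \tag{3}
$$

$$
L^k\eta\ \le\ \mathbb E(L-h(Z))^k\ \le\ (2L)^k(1+e^L)\,\eta\qquad(k=1,2). \tag{4}
$$

For bounded $s$, the two ends of (3) have the same order. Clipping then shrinks signal and noise by comparable factors, whatever the relative sizes of $s$ and $L$. This is why we need no case analysis in $L/s$.

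## 4 Main Results on ReLU-based and Linear Propagation

We keep the two assumptions of [1].

**Assumption 1 (Structural Information).** $n\mathcal S=\omega(\log^2n)$ and $p=\Theta(q)$.

**Assumption 2 (Attributed Information).** $s=o(\log n)$.

In [1], the condition $p=\Theta(q)$ is written as $\mathcal S/|p-q|\nrightarrow1$ and explained as preventing either edge probability from dominating the other. Our proof of Case I does not use it. The remaining conditions enter only through their consequence

$$
D/(1+s^2)\to\infty. \tag{5}
$$

We first identify the linear benchmark.

**Lemma 2 (Best Linear Model).** *Under either convention, a minimizer $w^*$ exists. If (5) holds, every choice of minimizer satisfies*

$$
\rho_l^*\sim\frac{s^2D}{1+\kappa s^2/4}. \tag{6}
$$

**Theorem 1 (SNR Comparison).** *Suppose that Assumption 1 holds.*

- **I. Limited Attributed Information.** *If $s=O(1)$, then $\rho_r=\Theta(\rho_l^*)$. If moreover $s=o(L)$, then $\rho_r/\rho_l^*\to1$. Both statements hold under either convention.*
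- **II. Sufficient Attributed Information.** *If $s\to\infty$ and Assumption 2 holds, then*

$$
\frac{\rho_r}{\rho_l^*}=\Theta\left(\min\left\{\frac{e^{s^2/8}}{s},\ \frac{n\mathcal S}{s^4}\right\}\right)\ \text{ for fixed counts},\qquad
\frac{\rho_r}{\rho_l^*}\to1\ \text{ for random counts}. \tag{7}
$$

Case I is Case I of [1, Theorem 2], without its separability hypothesis $s=\omega(\sqrt{\log n/(n\mathcal S)})$.

Case II of that theorem asserts

$$
\rho_r/\rho_l^*=\omega\big(\min\{e^{s^2/3},\ n\mathcal S/s^2\}\big)=\omega(1). \tag{8}
$$

By (7), the first equality in (8) fails for every admissible parameter sequence, under both conventions. The weaker claim $\rho_r/\rho_l^*\to\infty$ never holds with random counts. With fixed counts, it holds exactly when $s^4=o(n\mathcal S)$, which is automatic if $s=O(\sqrt{\log n})$.

**Example 1.** Take $q=(\log n)^3/n$, $p=2q$ and $s=(\log n)^{7/8}$. All hypotheses of Case II in [1] hold. Yet $\rho_r/\rho_l^*$ tends to $1$ with random counts and is $\Theta((\log n)^{-1/2})$ with fixed counts.

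**Remark 1.** Items 3 and 4 of [1, Appendix E] work with square roots of SNRs and with $m\mu^T\mu=s^2/4$. Squaring the rates obtained there gives the two terms of the minimum in (7). Theorem 1 therefore recovers both rates. What fails is the step from them to (8).

Wei et al. use SNRs to compare errors, so it is natural to ask whether the intended advantage survives on the random graph. It does.

**Theorem 2 (Error Comparison).** *Suppose that Assumptions 1 and 2 hold and $s\to\infty$. With random counts, there is a constant $c>0$ such that, for all large $n$,*

$$
\xi^r\le\exp(-c\,n\mathcal S/s^2)\;\xi^l(w^*).
$$

*In particular, $\xi^l(w^*)/\xi^r=\omega(\min\{e^{s^2/3},n\mathcal S/s^2\})=\omega(1)$.*

So (8) becomes true, with the same hypotheses and the same factor, when the ratio of SNRs is replaced by the inverse ratio of errors. This is consistent with (7): the gain $n\mathcal S/s^2$ in the exponent has smaller order than the two SNRs, which are $\Theta(n\mathcal S)$.

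## 5 Conclusion

The SNR comparison between ReLU-based and linear propagation reduces to two inequalities for one clipped Gaussian variable. They confirm the result of [1] for limited attributed information and correct it for sufficient attributed information. In the latter regime, the advantage of non-linearity on the random graph appears in the error probability, while the leading-order SNRs agree. We have not treated the separability and transferability theorems of [1]. The proof of the second uses (8) and should be revisited.

## Appendix

Appendices A–D are the whole proof of Theorem 1 for fixed counts, the setting computed in [1]. Appendix E supplies the one further fact needed for random counts. Appendix F is not used for Theorem 1.

## A Proof of Proposition 1

Each right-hand side $R$ in (1) is independent of $Y_v$. Hence the score has SNR $4(\mathbb ER)^2/\operatorname{var}R$ and error $\mathbb P(R\le0)$.

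For the non-linear score, $\mathbb ER=s^2/2+\delta a$. With fixed counts, $\operatorname{var}R=s^2+d\sigma^2$. With random counts,

$$
\operatorname{var}R=s^2+d(\sigma^2+a^2)-\frac{\delta^2a^2}{n-1}=s^2+d(\sigma^2+\kappa a^2).
$$

For the linear score, replace $(a,\sigma^2)$ by $(ws^2/2,\,w^2s^2)$. ∎

## B Proof of Lemma 1

Write $Z=s^2/2+sG$ with $G$ standard Gaussian, and let $F(x)=\mathbb Eh(x+sG)$. Then $F(0)=0$, so $\alpha$ is the average over $[0,s^2/2]$ of

$$
F'(x)=\mathbb P(|x+sG|<L).
$$

This probability decreases in $x\ge0$ and is at most $\min\{1,2L/(s\sqrt{2\pi})\}$. This proves (3) for $\alpha$.

Since $h$ is 1-Lipschitz and $|h|\le L$, we have $\sigma\le\min\{s,L\}$. Cauchy–Schwarz and Gaussian integration by parts give

$$
\sigma\ge\mathbb E[Gh(Z)]=s\,\mathbb Eh'(Z)=s\,\mathbb P(|Z|<L).
$$

This proves (3) for $\beta$.

For (4), note that $L1_{Z\le0}\le L-h(Z)\le2L1_{Z<L}$. The density $f$ of $Z$ satisfies $f(z)=e^zf(-z)$, so $\mathbb P(0<Z<L)\le e^L\eta$. ∎

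## C Proof of Lemma 2 for Fixed Counts

The linear score in (1) is Gaussian, so

$$
\xi^l(w)=\Phi\left(-\frac s2\cdot\frac{1+\delta w}{\sqrt{1+dw^2}}\right). \tag{9}
$$

By Cauchy–Schwarz, the unique minimizer is $w^*=\delta/d$. Then (2) gives $\rho_l^*=s^2(1+D)\sim s^2D$. ∎

## D Proof of Theorem 1

**Case I.** Since $s=O(1)$, the density of $Z/s=G+s/2$ is bounded below on $[-1,1]$. Hence $\mathbb P(|Z|<L)=\Omega(\min\{1,L/s\})$, and (3) gives

$$
\alpha,\beta=\Theta(\min\{1,L/s\}).
$$

Both are $\Omega(\gamma)$, because $\gamma\le\min\{1,L\}$. Thus $\delta\alpha$ and $d\beta^2$ are $\Omega(D)$ and tend to infinity. By (2) and (6),

$$
\rho_r=\frac{s^2(1+\delta\alpha)^2}{1+d(\beta^2+\kappa\alpha^2s^2/4)},\qquad
\frac{\rho_r}{\rho_l^*}\sim\frac{1+\kappa s^2/4}{(\beta/\alpha)^2+\kappa s^2/4}=\Theta(1).
$$

If also $s=o(L)$, then $\mathbb P(|Z|<L)\to1$. By (3), $\alpha,\beta\to1$, so the ratio tends to $1$.

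**Case II.** Here $L=O(1)$, so $\gamma=\Theta(L)$, and both $\delta L$ and $dL^2$ are $\Theta(D)$. Since $\eta\to0$, (4) gives $a\sim L$ and $\sigma^2=\Theta(L^2\eta)$. By (5), the numerator of $\rho_r$ in (2) is asymptotic to $4\delta^2L^2=\Theta(D^2)$.

With fixed counts, the denominator is $\Theta(s^2+D\eta)$ and $\rho_l^*\sim s^2D$. Therefore

$$
\frac{\rho_l^*}{\rho_r}=\Theta\left(\frac{s^4}{D}+s^2\eta\right).
$$

The Gaussian tail estimate $\eta=\Theta(e^{-s^2/8}/s)$ gives the first part of (7).

With random counts, the denominator is asymptotic to $\kappa dL^2$. Therefore $\rho_r\sim4D/\kappa$, and (6) gives $\rho_l^*\sim4D/\kappa$ too. ∎

## E Proof of Lemma 2 for Random Counts

The linear score is no longer Gaussian, so the weight that minimizes the error need not maximize the SNR. It suffices to show that a minimizer exists and that every minimizer satisfies

$$
|w^*|\ge\frac{\gamma}{1+s^2/2}. \tag{10}
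$$

Indeed, since $\kappa\ge1/2$, both $\delta|w^*|$ and $d(w^*)^2(1+\kappa s^2/4)$ are then $\Omega(D/(1+s^2))$. They tend to infinity by (5), and (2) gives (6).

Let $N=\sum_u|J_u|$ and $\Delta=\sum_uJ_u$. Given the $J_u$, the error is (9) with $(N,\Delta)$ in place of $(d,\delta)$. Differentiating this finite mixture gives

$$
(\xi^l)'(w)=-\frac{s}{2\sqrt{2\pi}}\,\mathbb E\left[\frac{(\Delta-wN)\,e^{-V_N(\Delta)}}{(1+w^2N)^{3/2}}\right],\qquad
V_k(x)=\frac{s^2(1+wx)^2}{8(1+w^2k)} .
$$

As $|\Delta|\le N$, the derivative is negative for $w<-1$ and positive for $w>1$. So minimizers exist and lie in $[-1,1]$.

Let $w$ be a minimizer. The derivative vanishes there, so some $k\ge1$ satisfies

$$
\mathbb E[(\Delta-wk)e^{-V_k(\Delta)}\mid N=k]\le0 .
$$

Given $N=k$, the nonzero signs, renamed $J_1,\dots,J_k$, are i.i.d. with odds $p/q=e^L$. Let $Q$ be their law reweighted by $e^{-V_k(\Delta)}$ and normalized. The signs are exchangeable under $Q$, so

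$$
t:=\mathbb E_QJ_1=\mathbb E_Q\Delta/k\le w,\qquad \operatorname{cov}_Q(J_1,\Delta)=\operatorname{var}_Q(\Delta)/k\ge0 .
$$

It follows that $\mathbb E_Q[\Delta\mid J_1=-1]\le\mathbb E_Q\Delta\le wk$.

The increment

$$
V_k(x+2)-V_k(x)=\frac{s^2(w+w^2+w^2x)}{2(1+w^2k)}
$$

is affine and nondecreasing in $x$. At $x=wk$ it is at most $s^2(w+w^2)/2\le s^2|w|$. Flipping the first sign and applying Jensen's inequality, we get

$$
\frac{1+t}{1-t}=\frac{Q(J_1=1)}{Q(J_1=-1)}
=e^L\,\mathbb E_Q\big[e^{V_k(\Delta)-V_k(\Delta+2)}\mid J_1=-1\big]\ge e^{L-s^2|w|}.
$$

Since $\tanh$ is 1-Lipschitz,

$$
|w|\ge t\ge\tanh\big((L-s^2|w|)/2\big)\ge\gamma-s^2|w|/2 ,
$$

which is (10). ∎

## F Proof of Theorem 2

Here $L=O(1)$, $npL^2=\Theta(D)$, $np\to\infty$ and $D/s^2\to\infty$. We take $n$ large throughout.

**Step 1: One neighbor.** Let $(J,Z)$ be distributed as $(J_u,Z_u)$, and put $b=1-(p+q)/2$. Using $p=\sqrt{pq}\,e^{L/2}$ and $q=\sqrt{pq}\,e^{-L/2}$, we have

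$$
M_r:=\mathbb Ee^{-Jh(Z)/2}=b+\sqrt{pq}\;\mathbb E\cosh\frac{L-h(Z)}2=b+\sqrt{pq}\,\big(1+O(L^2\eta)\big),
$$

where the last step uses (4). Similarly,

$$
M(\lambda):=\mathbb Ee^{-\lambda JZ}=b+\sqrt{pq}\;e^{\lambda^2s^2/2}\cosh\frac{L-\lambda s^2}2 .
$$

Both factors in the last product decrease for $\lambda\le0$ and increase for $\lambda\ge L/s^2$. So $M(\cdot)$ has a global minimizer $\lambda\in[0,L/s^2]$. Fix it and write $M=M(\lambda)$. Then $1/2\le b+\sqrt{pq}\le M\le M(0)=1$. Also,

$$
e^{\lambda^2s^2/2}\cosh\frac{L-\lambda s^2}2\ \ge\ 1+\frac{\lambda^2s^2}2+\frac{(L-\lambda s^2)^2}8\ \ge\ 1+\frac{L^2}{2s^2+8}.
$$

Since $\eta=o(s^{-2})$, we obtain $M-M_r=\Omega(pL^2/s^2)$. Hence, for some constant $c_0>0$,

$$
(M_r/M)^{n-1}\le e^{-c_0D/s^2}. \tag{11}
$$

**Step 2: The node's own attribute.** The density of $Z$ is $Be^{z/2-z^2/(2s^2)}$, where $B=e^{-s^2/8}/(s\sqrt{2\pi})$. For $s\ge1$ and every real $x$,

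$$
e^{-2}Be^{-x/2-x^2/s^2}\le\mathbb P(Z\le-x)\le2Be^{-x/2}. \tag{12}
$$

For the lower bound, integrate the density over $[-x-1,-x]$. For the upper bound, drop its quadratic term. Conditioning on the neighbor sum in (1), the upper bound gives

$$
\xi^r\le2BM_r^{\,n-1}. \tag{13}
$$

Let $T=\sum_{u\ne v}J_uZ_u$, and define the probability measure $d\widetilde{\mathbb P}=M^{-(n-1)}e^{-\lambda T}d\mathbb P$. The linear model errs whenever $Z_v\le-2\lambda T$ and $(w-2\lambda)T\le0$. The lower bound in (12) therefore gives, for every $w$,

$$
\xi^l(w)\ge e^{-2}BM^{n-1}\;\widetilde{\mathbb E}\big[e^{-4\lambda^2T^2/s^2}1_{(w-2\lambda)T\le0}\big]. \tag{14}
$$

**Step 3: The tilted sum.** Under $\widetilde{\mathbb P}$, the terms $J_uZ_u$ are i.i.d. They are centered because $M'(\lambda)=0$.

Since $\lambda s^2\le L=O(1)$, each event $J_u=\pm1$ has tilted probability $\Theta(p)$. Given this event, $Z_u/s^2$ has law $\mathcal N(1/2\mp\lambda,s^{-2})$, and $\lambda\to0$. Hence $\widetilde{\mathbb E}|J_uZ_u|^k=\Theta(ps^{2k})$ for $k=2,3$. In particular, the tilted variance $\tau^2$ of $T$ satisfies

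$$
\tau^2=\Theta(nps^4),\qquad 4\lambda^2\tau^2\le CD
$$

for a constant $C$.

Lyapunov's central limit theorem says that a sum of independent centered variables, divided by its standard deviation $\tau$, converges in law to $\mathcal N(0,1)$ if the third absolute moments sum to $o(\tau^3)$. Here they sum to $O(\tau^3/\sqrt{np})$, so the theorem applies.

Fix $\theta>0$ with $C\theta^2\le c_0/2$. Each of the events $0\le T\le\theta\tau$ and $-\theta\tau\le T\le0$ has tilted probability tending to $\Phi(\theta)-1/2>0$. For every $w$, one of them is contained in $\{(w-2\lambda)T\le0\}$. So the expectation in (14) is $\Omega(e^{-c_0D/(2s^2)})$, uniformly in $w$. Combining (11), (13) and (14),

$$
\frac{\xi^r}{\xi^l(w^*)}=O\big(e^{-c_0D/(2s^2)}\big).
$$

Since $D\sim n\mathcal S/2$ and $D/s^2\to\infty$, the theorem follows. ∎
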